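# The Price of Finding the Immature Parameters: A Square-Root Law for Communication-Efficient Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parameter freezing saves communication in federated learning by skipping the parameters that have already matured. The clients, however, are not told which parameters these are. In this article we determine what this ignorance costs. Suppose that a fixed number of clients hold smooth convex losses whose average is strongly convex with condition number $\kappa$, and that all but $s$ of the $d$ parameters already have their optimal values. We prove that, up to polylogarithmic factors, $\min\{s\kappa,\sqrt{sd\kappa},sd\}$ bits are necessary and sufficient in the worst case to shrink the distance bound to the optimum tenfold. The lower bound covers every randomized interactive protocol, with unlimited rounds and local computation. For $d/s\le\kappa\le s^2$ this is a square-root law: when a fraction $s/d$ of the parameters is immature, communication falls to a fraction $\sqrt{s/d}$, whereas knowing the immature set would give $s/d$. In this range the optimal volume is attained in as few rounds as accelerated gradient descent, again up to logarithms. The main tool is a small least-squares problem that counts the positive eigenvalues of a matrix shared between two clients.**

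***Index Terms*—Communication complexity, convex optimization, federated learning, parameter freezing.**

## I. Introduction

In federated learning (FL), clients train one model while their data stay local, and the links to the server are often the scarcest resource. Chen et al. [8] observed that many parameters settle long before training ends. Their scheme, Adaptive Parameter Freezing (APF), stops synchronizing such *mature* parameters. They also observed that a parameter can look settled and later move again. APF therefore keeps re-examining the frozen parameters, and the re-examination itself consumes bandwidth.

This raises a basic question. *If only $s$ out of $d$ parameters still have to move, can training be finished at the communication cost of a model with $s$ parameters?* An analysis of one freezing rule cannot give a negative answer, since a better stability test, a sketch, or more local computation might do better.

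We answer the question for all protocols in the smooth, strongly convex setting. For a fixed number of clients and constant relative accuracy, the worst-case number of bits is, up to polylogarithmic factors,

$$Q(s,d,\kappa)=\min\{\,s\kappa,\ \sqrt{sd\kappa},\ sd\,\}.\tag{1}$$

Table I shows the consequence in the range $d/s\le\kappa\le s^2$. The cost with an unknown immature set is the geometric mean of the other two costs. Thus locating the immature parameters can be polynomially more expensive than training them.

TABLE I
OPTIMAL BITS PER CLIENT FOR $d/s\le\kappa\le s^2$, UP TO POLYLOGARITHMIC FACTORS

| Situation | Bits |
|---|---|
| All $d$ parameters may be immature | $d\sqrt\kappa$ |
| At most $s$ are immature, at unknown positions | $\sqrt{sd}\,\sqrt\kappa$ |
| At most $s$ are immature, at known positions | $s\sqrt\kappa$ |

We make the following contributions.

- Our main result is a lower bound of $\Omega(Q/\log^{16}d)$ bits for arbitrary randomized protocols with two clients, for all $s$, $d$ and $\kappa$ (Theorem 3).
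- We match it in all three regimes of (1) (Theorems 4 and 5). In the first two regimes, the cost per client does not depend on the number of clients.
- We show that schemes which only read selected coordinates of the exact global gradient, and only move coordinates seen to have a nonzero derivative, save at most a constant factor in the worst case once $s\ge\sqrt\kappa$ (Theorem 1).

## II. Background

### A. Training With Mature Parameters: The Basics

Client $i\in\{1,\dots,n\}$ holds a loss $f_i:\mathbb R^d\to\mathbb R$, where $n,d\ge2$. The global loss is $F=\frac1n\sum_if_i$, with minimizer $x^\star$. We translate the current model to the origin, and call parameter $j$ *mature* if $x^\star_j=0$. Unmarked norms are Euclidean or spectral.

*Assumption 1. (Convexity and Smoothness.)* Each $f_i$ is convex with an $L$-Lipschitz gradient, and $F$ is $(L/\kappa)$-strongly convex.

*Assumption 2. (Few Immature Parameters.)* The vector $x^\star$ has at most $s$ nonzero entries, where $1\le s\le d$, and $\|x^\star\|\le R$.

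*Assumption 3. (Bounded Heterogeneity.)* For some $\zeta\ge1$, $\|\nabla f_i(0)\|\le\zeta LR$ for all $i$.

These constants are known to everyone. In a *protocol*, the clients exchange bits with a server that has no input. Shared randomness and local computation are free, and messages are arbitrary measurable functions of what the sender knows. The protocol has *accuracy* $\varepsilon\in(0,1)$ if, on every instance satisfying Assumptions 1–3, the server outputs $\hat x$ with $\|\hat x-x^\star\|\le\varepsilon R$ with probability at least $2/3$. Its *cost* is the largest number of bits that one client can send and receive in a run.

We write $\ell=\lceil\log_2d\rceil$. The notation $\tilde O$ hides powers of $\log(d\kappa\zeta/\varepsilon)$.

### B. Prior Bounds and Their Limitations

Tsitsiklis and Luo [22] initiated the study of unrestricted protocols for convex optimization. Their lower bound, and its multi-client development by Korhonen and Alistarh [17], essentially reflect the length of the answer and do not grow with $\kappa$. Bounds that grow like $\sqrt\kappa$ are known under restrictions on the algorithm [4] or in a compressor model [15]. Bounds quadratic in $d$ are known for exact linear system solving [23] and for one-way communication [9].

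On the algorithmic side, $\ell_1$ geometry allows communication sublinear in $d$ [1]. Closest to our upper bounds, Dvurechensky, Gorbunov and Gasnikov [11] showed that for sparse solutions it saves a factor of about $d$ in the number of directional derivatives without acceleration, and about $\sqrt d$ with acceleration. These savings correspond to the first two terms of (1).

*Limitation of Existing Bounds.* None of these results excludes a protocol of cost $\tilde O(s\sqrt\kappa)$, which would make ignorance of the immature set free.

## III. Motivating Exploration

We begin with two simple obstacles. The second one suggests the shape of the general construction.

### A. Adaptive Masks Alone Do Not Help

A *mask-driven scheme* repeatedly chooses a point $x$ and a coordinate $j$, and reads $\partial_jF(x)$. Its choices may be random and may depend on all earlier readings. In its query points and its output, a coordinate stays at zero until a nonzero derivative has been read there. This includes APF with one exact gradient step per round, under any rule that sets the freezing periods from the synchronized history.

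**Theorem 1.** *For $\kappa\ge4$, a mask-driven scheme with accuracy $1/10$ needs $\Omega(d\min\{s,\sqrt\kappa\})$ readings in the worst case.*

*Proof.* We hide the classical chain function. Let $h=\lfloor\min\{s,d/2,\sqrt\kappa/2\}\rfloor$, draw distinct random indices $j_1,\dots,j_h$, and give every client the loss

$$F(x)=(x_{j_1}-1)^2+\sum_{t<h}(x_{j_{t+1}}-x_{j_t})^2+\sum_{j\notin\{j_1,\dots,j_h\}}x_j^2 .$$

It is $8$-smooth and $(2/h^2)$-strongly convex. Its minimizer is the indicator vector of the chain, so we take $R=\sqrt h$. Success requires discovering at least $0.99h$ chain indices.

When exactly $j_1,\dots,j_t$ have been discovered, only $j_{t+1}$ can give a new nonzero reading. At the moment $j_t$ is discovered, $j_{t+1}$ is uniform among at least $d/2$ indices. So it is found within $d/20$ further readings with probability at most $1/10$. Succeeding with $hd/40$ readings requires at least $0.49h$ such quick discoveries. By Markov's inequality this has probability below $1/4$. ∎

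### B. One Immature Parameter Can Be Hard to Find

Sketches would find the chain above cheaply. The next obstacle applies to every protocol.

**Theorem 2.** *For $n=2$, every protocol with accuracy $1/10$ has cost $\Omega(\max\{s,\min\{\kappa,d\}\})$.*

*Proof.* Let $f_1=f_2=\frac12\|x-a\|^2$, where $a$ ranges over a $1/4$-separated set of $4^s$ points in the unit ball of the first $s$ coordinates. For some fixing of the randomness, the protocol is correct on two thirds of these points. Counting transcripts gives cost $\Omega(s)$.

Now let $\kappa\ge12$ and $r=\lfloor\min\{d,\kappa/12\}\rfloor$. For sets $S_1,S_2\subseteq\{1,\dots,r\}$, define

$$f_i(x)=\sum_{j\le d,\ j\notin S_i}x_j^2+\frac1r\Big(\sum_{j\le r}x_j-1\Big)^2 .\tag{2}$$

These losses are $4$-smooth. Suppose that $S_1\cap S_2=\{J\}$. Then $x^\star$ is the $J$-th unit vector. Moreover, $x_J^2\le2(\sum_{j\le r}x_j)^2+2r\sum_{j\ne J}x_j^2$ shows that $F$ is $\frac1{3r}$-strongly convex. With $R=1$, the output therefore reveals $J$, and two more bits verify that $J\in S_1\cap S_2$. This distinguishes uniquely intersecting sets from disjoint sets, which requires $\Omega(r)$ bits [20]. ∎

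In (2), testing one candidate costs one bit. To reach (1), we replace each candidate by a block of about $m$ parameters whose test costs about $m^2$ bits, while the condition number grows only by a factor $O(m^2)$.

## IV. The Price of Finding the Immature Parameters

**Theorem 3 (Lower Bound).** *There is an absolute constant $c>0$ such that, for $n=2$ and all $d\ge2$, $1\le s\le d$, $\kappa\ge1$ and $\zeta\ge1$, every protocol with accuracy $1/10$ has cost at least $c\,Q(s,d,\kappa)/\ell^{16}$.*

The proof has three ingredients. Finding uncorrelated blocks among weakly correlated ones is expensive (Section IV-A). A small ridge regression detects the weak correlation (Section IV-B). The value of that regression can be made to decide whether a block is exactly mature (Section IV-C).

By Theorem 2, we may assume throughout that $d$ exceeds a large absolute constant.

### A. Finding Uncorrelated Blocks

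Call $(X,Y)$ a *$\rho$-pair* if the coordinate pairs $(X_j,Y_j)$ are independent, each consisting of jointly Gaussian standard variables with correlation $\rho$. We use the following result of Hadar, Liu, Polyanskiy and Shayevitz [14, Theorems 4 and 5].

**Fact 1.** *Let $\Pi$ be the transcript of a two-party protocol with private randomness, run on a $\rho$-pair. Let $P^\rho$ be its law, and let $P^0$ be its law on a $0$-pair. With informations computed under correlation $\rho$, both $D_{\rm KL}(P^\rho\|P^0)$ and $I(X;Y)-I(X;Y\mid\Pi)$ are at most $\rho^2I(\Pi;X,Y)$.*

The chain rule gives

$$I(\Pi;X,Y)=I(\Pi;X\mid Y)+I(\Pi;Y\mid X)+I(X;Y)-I(X;Y\mid\Pi).$$

Hence, for $0\le\rho\le1/2$,

$$D_{\rm KL}(P^\rho\|P^0)\le\tfrac43\rho^2\,[\,I(\Pi;X\mid Y)+I(\Pi;Y\mid X)\,].\tag{3}$$

**Lemma 1.** *Consider $p$ groups of $r\ge2$ blocks. In each group, one block is independently and uniformly chosen as special. Special blocks carry $0$-pairs and the others carry $\rho$-pairs, independently, with $0<\rho\le1/2$. One party sees all first components and the other sees all second components. Suppose that a transcript of at most $C$ bits, together with the shared randomness, identifies the special block of a uniformly random group with probability at least $0.6$. Then $C\ge pr/(300\rho^2)$.*

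*Proof.* By averaging, fix the shared randomness. Number the blocks, and write $(X_j,Y_j)$ for the pair in block $j$. For a set $J$ of blocks, let $P_J$ be the law of the transcript when exactly the blocks in $J$ carry $0$-pairs.

Fix the special set $J$ and a block $j\notin J$. We embed a single pair at position $j$ as in [5]. The parties sample $X_{<j}$ and $Y_{>j}$ publicly, and sample their remaining inputs privately from the conditional laws. Applying (3) for each value of the public sample, and using convexity of the divergence, we get

$$D_{\rm KL}(P_J\|P_{J\cup\{j\}})\le\tfrac43\rho^2\,[\,I(\Pi;X_j\mid X_{<j},Y_{\ge j})+I(\Pi;Y_j\mid X_{\le j},Y_{>j})\,],$$

with informations computed for the special set $J$.

The blocks are independent, so the two informations are at most $I(\Pi;X_j\mid X_{<j},Y)$ and $I(\Pi;Y_j\mid X,Y_{>j})$, respectively. By the chain rule, each of these sums over $j$ to at most $C$. There are at least $pr/2$ choices of $j$. By Pinsker's and Jensen's inequalities, the average total variation distance between $P_J$ and $P_{J\cup\{j\}}$ is thus at most $\sqrt{3\rho^2C/(pr)}$.

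Now draw $J$, and then $j\notin J$, uniformly. Consider the event that the guess in the group of $j$ is the member of $J$ in that group. Under $P_J$ it has probability at least $0.6$. Under $P_{J\cup\{j\}}$ it has probability at most $1/2$, because given $J\cup\{j\}$, the two uncorrelated blocks of that group are equally likely to be $j$. Hence $3\rho^2C/(pr)\ge1/100$. ∎

### B. Counting Eigenvalues by Least Squares

A correlation $\rho$ between two random $m\times m$ matrices moves about $\rho m$ eigenvalues of their difference across a fixed threshold. We detect this movement for $\rho$ only polylogarithmically larger than $1/m$.

*A Spectral Filter.* Let $m\le d$ be a power of two. Let $\theta_0\ge\dots\ge\theta_{T-1}$ list the numbers $1,\frac12,\dots,\frac1m$, each repeated $\ell+1$ times, so that $T\le4\ell^2$. For a Hermitian $m\times m$ matrix $H$ and $y\in\mathbb C^m$, define

$$E_H(y)=\min\sum_{t=0}^{T-1}\frac{\|(H+\theta_t)y_{t+1}+(H-\theta_t)y_t\|^2+m^{-2}\|y_t\|^2}{\theta_t},\tag{4}$$

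where the minimum is over sequences with $y_0=y$ and $y_T=0$. The geometric shifts are inspired by Newman's rational approximation of $|x|$ [19].

The problem separates in an eigenbasis of $H$. If $y$ has coordinates $y^j$ in that basis, then $E_H(y)=\sum_je(\lambda_j)|y^j|^2$ for a function $e\ge0$.

**Lemma 2.** *We have $e(\lambda)\ge4|\lambda|$ for $\lambda\le0$, and $e(\lambda)\le32\ell/(m^2\lambda)$ for $1/m\le\lambda\le2$.*

*Proof.* Consider the scalar problem with $y_0=1$. Since $|a+b|^2\ge4\,\mathrm{Re}(\bar ab)$,

$$\theta_t^{-1}\,|\theta_t(y_{t+1}-y_t)+\lambda(y_{t+1}+y_t)|^2\ge4\lambda\,(|y_{t+1}|^2-|y_t|^2).$$

Summing over $t$ proves the first claim.

For the second claim, take $y_{t+1}=y_t(\theta_t-\lambda)/(\theta_t+\lambda)$ for $t\le T-2$. Then $|y_t|$ is nonincreasing, and only the last residual can be nonzero. Some listed value $\theta$ lies in $[\lambda/2,\lambda]$, and each step with this value shrinks $|y_t|$ by a factor of at least $3$. Therefore $|y_t|^2\le9^{-\ell}\le m^{-3}$ whenever $\theta_t<\theta$, and also for $t=T-1$.

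The last residual contributes at most $4m\cdot m^{-3}\le8/(m^2\lambda)$. Also,

$$\sum_t\frac{|y_t|^2}{\theta_t}\le(\ell+1)\Big(\frac2\theta+\frac{2m}{m^3}\Big)\le\frac{8(\ell+1)}{\lambda}.$$

Thus $e(\lambda)\le(8\ell+16)/(m^2\lambda)$. ∎

*The Random Regression.* We normalize the Gaussian unitary ensemble (GUE) so that its limiting spectral density is $\sqrt{4-u^2}/(2\pi)$. Let $\Phi(u)$ be the mass of this density above $u$. The density is at most $1/3$ everywhere and at least $1/5$ on $[1,3/2]$, and $0.19<\Phi(1)<0.2$. We use the following estimates [10, (9), (10) and (14)].

**Fact 2.** *Let $W$ be an $m\times m$ GUE matrix, and let $\mathcal N(u)$ count its eigenvalues above $u$. There is an absolute constant $C$ such that $\Pr[\|W\|>3]\le Ce^{-m/C}$ and, for $|u|\le3/2$ and $v\ge0$,*

$$\Pr\big[\,|\mathcal N(u)-m\Phi(u)|\ge v+C\,\big]\le2\exp\Big(-\frac{v^2}{C\log m+v}\Big).$$

Let $K$ be a large absolute integer, assume $m\ge300K\ell^3$, and set

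$$k=K\ell^3,\qquad\rho=70k/m,\qquad q_0=\lfloor m\Phi(1)\rfloor,\qquad q=q_0-3k .$$

Note that $\rho\le1/4$. Each client arranges $m^2$ standard Gaussian variables into a GUE matrix $A_i$. Put

$$H=(A_1-A_2)/\sqrt2-I .$$

Let $G\in\mathbb C^{q\times m}$ and $g\in\mathbb C^q$ be public, with independent standard complex Gaussian entries. Define $\omega\ge0$ by

$$\frac{\omega^2}{m^2}=\min_y\Big\{E_H(y)+\frac1m\Big\|Gy-\frac g{\sqrt m}\Big\|^2\Big\}.\tag{5}$$

Roughly speaking, the $q$ equations in (5) are cheap to satisfy exactly when $H$ has more than $q$ positive eigenvalues.

**Lemma 3.** *Let the clients' variables form a $0$-pair or a $\rho$-pair. With probability at least $1-d^{-2}$, we have $\|A_1\|,\|A_2\|\le3$, $\|G\|\le3\sqrt m$, $\|g\|^2\le m$, and*

$$\omega\le1\ \text{ for a $0$-pair},\qquad\omega\ge12\ \text{ for a $\rho$-pair}.$$

*Proof.* We use a constant number of events, each failing with probability $O(d^{-3})$. The norm bounds follow from Fact 2 and standard Gaussian tail estimates.

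We have $H=\sigma W-I$ with $W$ a GUE matrix, where $\sigma=1$ for a $0$-pair and $\sigma=\sqrt{1-\rho}$ for a $\rho$-pair. Apply Fact 2 on a grid of spacing $1/m$ and use monotonicity. We may then assume that $\|W\|\le3$ and

$$|\mathcal N(u)-m\Phi(u)|\le k/2\qquad\text{for all }|u|\le3/2.\tag{6}$$

Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $H$, so that $\lambda_1\le2$. Condition on $H$ and work in its eigenbasis. The columns $G_1,\dots,G_m$ of $G$ remain independent standard Gaussian vectors.

*Case 1: a $0$-pair.* Let $j\le q+k$ and $h=q_0-j$, so that $2k\le h\le m/5$. By (6),

$$\mathcal N(1+h/m)\ge q_0-h/3-k/2\ge j .$$

Hence $\lambda_j\ge h/m$. Lemma 2 and a harmonic sum give

$$\sum_{j\le q+k}e(\lambda_j)\le32\ell^2/m .$$

Let $y$ be the least-norm solution of $Gy=g/\sqrt m$ supported on the first $q+k$ coordinates. Rotating $g$ to the first axis shows that $\|y\|^2=\|g\|^2/(m\Gamma)$. Here $\Gamma$ is the squared distance from a Gaussian vector in $\mathbb C^{q+k}$ to the span of $q-1$ others, which is a Gamma variable of shape $k+1$. So we may assume $\|y\|^2\le2/k$.

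By unitary invariance, the direction of $y$ is uniform in dimension $q+k\ge m/6$. So we may also assume $|y^j|^2\le40\ell\|y\|^2/m$ for all $j$. Substituting $y$ in (5) gives $\omega^2\le2560\,\ell^3/k\le1$.

*Case 2: a $\rho$-pair.* Here $1+\rho/2\le1/\sigma\le2$, and

$$m\Phi(1+\rho/2)\le q_0+1-7k\le q-3k .$$

Let $j>q-k$ and $h=j-(q-3k)$, so that $2k<h\le m$. By (6),

$$\mathcal N\Big(\frac{1-h/m}{\sigma}\Big)\le\mathcal N\Big(1+\frac\rho2-\frac{2h}m\Big)\le q-3k+\frac{2h}3+\frac k2<j .$$

Hence $\lambda_j\le-h/m$, and Lemma 2 gives $\sum_{j>q-k}1/e(\lambda_j)\le m\ell/4$.

Let $u$ be the projection of $g$ onto the orthogonal complement of $G_1,\dots,G_{q-k}$, which has dimension $k$. The vector $u$ is independent of the other columns. So we may assume that $\|u\|^2\ge k/2$ and that $|\langle u,G_j\rangle|^2\le5\ell\|u\|^2$ for all $j>q-k$. For every $y$,

$$\frac{\|u\|^2}{\sqrt m}=\Big\langle u,\frac g{\sqrt m}-Gy\Big\rangle+\sum_{j>q-k}y^j\langle u,G_j\rangle .$$

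Take $y$ optimal in (5). The Cauchy–Schwarz inequality gives

$$\frac{\|u\|^4}m\le\frac{\omega^2}{m^2}\Big(m\|u\|^2+\sum_{j>q-k}\frac{|\langle u,G_j\rangle|^2}{e(\lambda_j)}\Big)\le\frac{\omega^2}{m^2}\cdot3m\ell^2\|u\|^2 .$$

Therefore $\omega^2\ge k/(6\ell^2)\ge144$. ∎

*Splitting the Regression Between the Clients.* Use the variables $w_t=y_t/\sqrt{\theta_t}$, for which $w_0=y$. The $t$-th normalized residual in (4) becomes

$$\sqrt{\theta_{t+1}/\theta_t}\,(H+\theta_t)w_{t+1}+(H-\theta_t)w_t,$$

with the first term absent for $t=T-1$. So (5) is a ridge regression with penalty $m^{-2}\|w\|^2$, and its matrix is affine in $(A_1,A_2)$.

Assign the terms containing $A_2$ to client 2 and all other terms to client 1. Under the norm bounds of Lemma 3, both parts have norm at most $12$. Divide the objective by $144$ and identify $\mathbb C$ with $\mathbb R^2$. We obtain

$$\delta^2\omega^2=\min_w\ \|(N_1+N_2)w-a\|^2+\delta^2\|w\|^2,\qquad\delta=\frac1{12m}.\tag{7}$$

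Here client $i$ knows the real matrix $N_i$, the vector $a$ is public, and $\|N_1\|,\|N_2\|,\|a\|\le1$. The matrices have $2mT$ columns and $2(mT+q)$ rows.

### C. From a Regression Value to Exact Maturity

We next turn the gap in $\omega$ into a qualitative difference. A block will have an exactly flat ray if $\omega\le1$, and will be strongly convex with its minimum at zero if $\omega\ge12$.

**Lemma 4.** *Given (7), client $i$ can construct from $N_i$ and $a$ a convex, nonnegative, $O(1)$-smooth function $\varphi_i$ with $\varphi_i(0)=0$. Its argument $\xi$ has dimension at most $48m\ell^2$, and we call its last coordinate $t$. With $\varphi=\varphi_1+\varphi_2$ and $\nu=\delta^2/375$, the following hold.*

1. *If $\omega\le1$, there is a vector $\xi^\star$ with last coordinate $1$ and $\|\xi^\star\|^2\le3$ such that $\varphi(\xi^\star)=0$ and $\varphi(\xi)-\nu\|\xi-t\xi^\star\|^2$ is convex.*
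2. *If $\omega\ge12$, then $\varphi(\xi)-\nu\|\xi\|^2$ is convex.*

*Proof.* Put

$$M_1=\begin{pmatrix}\delta I&-N_1^T\\N_1&\delta I\end{pmatrix},\qquad M_2=\begin{pmatrix}0&-N_2^T\\N_2&0\end{pmatrix},\qquad b=\begin{pmatrix}0\\a\end{pmatrix}.$$

The matrix $M=M_1+M_2$ is $\delta I$ plus a skew-symmetric matrix. Hence it is normal and $\|M^{-1}\|\le1/\delta$. The two components of $z^\star=M^{-1}b$ are the minimizer $w$ of (7) and $(a-(N_1+N_2)w)/\delta$. Therefore

$$\|z^\star\|=\|M^{-T}b\|=\omega,\qquad\langle b,z^\star\rangle=\langle Mz^\star,z^\star\rangle=\delta\omega^2 .$$

Let $\xi=(z,v,t)$, where $v$ has the dimension of $z$. The total dimension is $8mT+4q+1\le48m\ell^2$. Define the linear expressions

$$r_1=M_1z-tb-v,\qquad r_2=M_2z+v,\qquad h=\langle b,z\rangle,$$

and set $\xi^\star=(z^\star,-M_2z^\star,1)$. Since $z=tz^\star+M^{-1}(r_1+r_2)$ and $v=r_2-M_2z$, every $\xi$ satisfies

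$$\delta\,\|\xi-t\xi^\star\|\le3(\|r_1\|+\|r_2\|),\tag{8}$$

$$\delta\omega^2|t|\le|h|+\omega(\|r_1\|+\|r_2\|).\tag{9}$$

For $j=1,2$, let $\mathcal K_j$ be the cone $\{(y,\tau):\|y\|\le j\tau\}$, and put

$$\Psi=2\,\mathrm{dist}^2(\cdot,\mathcal K_1)+5\,\mathrm{dist}^2(\cdot,\mathcal K_2).$$

This function is convex and $14$-smooth, and it vanishes on $\mathcal K_1$. On the open set $U=\{\|y\|>3|\tau|\}$ it equals $(\|y\|-\tau)^2+(\|y\|-2\tau)^2$. Take a direction $(\eta,\pi)$, and split $\eta$ into its scalar component $\eta_\parallel$ along $y$ and its orthogonal part $\eta_\perp$. The second derivative of $\Psi$ on $U$ in this direction is

$$2(\eta_\parallel-\pi)^2+2(\eta_\parallel-2\pi)^2+2\Big(2-\frac{3\tau}{\|y\|}\Big)\|\eta_\perp\|^2\ge\frac25\|\eta\|^2 .\tag{10}$$

Now define

$$\varphi_i(\xi)=\|r_i\|^2+\Psi\big((r_i,h),\,\delta t\big).$$

All linear maps involved have norm $O(1)$, which gives the smoothness.

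*Case 1: $\omega\le1$.* At $\xi^\star$ we have $r_1=r_2=0$ and $0\le h=\delta\omega^2\le\delta t$. So $\varphi(\xi^\star)=0$, and $\|\xi^\star\|^2\le2\omega^2+1\le3$. By (8), the quadratic form $\|r_1\|^2+\|r_2\|^2-\nu\|\xi-t\xi^\star\|^2$ is nonnegative, hence convex. This proves the first claim.

*Case 2: $\omega\ge12$.* Now $\|\xi^\star\|\le\sqrt3\,\omega$, so (8) and (9) give $\delta\|\xi\|\le5(|h|+\|r_1\|+\|r_2\|)$. It follows that

$$\nu\|\xi\|^2\le h^2/5+\|r_1\|^2+\|r_2\|^2 .\tag{11}$$

Fix $\xi\ne0$, and choose $i$ to maximize $\|(r_i,h)\|$. This norm is positive by (11), and it is at least $4\delta|t|$ by (9). Hence $((r_i,h),\delta t)\in U$. By (10), $\Psi((r_i,h),\delta t)-h^2/5$ is convex near $\xi$. By (11), so is $\varphi-\nu\|\cdot\|^2$.

This function is therefore convex on every line that misses the origin. By continuity it is convex on all lines. ∎

### D. Proof of Theorem 3

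*The Instance.* Draw $p$ groups of $r\ge2$ blocks as in Lemma 1, with $m^2$ Gaussian coordinates per block and $\rho=70k/m$. Apply (7) and Lemma 4 to each block. For each group, client $i$ includes in its loss the term

$$\sum_{j=1}^r\varphi_i^{(j)}(\xi_j)+\frac1r\Big(\sum_{j=1}^rt_j-1\Big)^2 .$$

Every unused coordinate contributes its square to both losses. No communication is needed for this construction. We require

$$48m\ell^2p\le s,\qquad48m\ell^2pr\le d.\tag{12}$$

There are at most $d$ blocks, so the conclusions of Lemma 3 hold for all of them with probability at least $1-1/d$. Assume this event. (On an invalid local input, a client may send arbitrary bits.)

Consider a group with special block $J$. Both losses vanish when $\xi_J=\xi^\star$ and all other blocks are zero. By Lemma 4, the group's part of $f_1+f_2$ stays convex after subtracting the quadratic form

$$S=\nu\|\xi_J-t_J\xi^\star\|^2+\nu\sum_{j\ne J}\|\xi_j\|^2+\frac1r\Big(\sum_jt_j\Big)^2 .$$

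We have $t_J^2\le2(\sum_jt_j)^2+2r\sum_{j\ne J}t_j^2\le2rS/\nu$. Therefore

$$\sum_j\|\xi_j\|^2\le\sum_{j\ne J}\|\xi_j\|^2+2\|\xi_J-t_J\xi^\star\|^2+6t_J^2\le14rS/\nu .$$

So $F$ is $\frac{\nu}{14r}$-strongly convex. Assumption 1 thus holds with an absolute constant $L\ge2$, provided that

$$C_1rm^2\le\kappa\tag{13}$$

for a suitable absolute constant $C_1$.

The minimizer is supported on the special blocks, so Assumption 2 holds with $R=\sqrt{3p}$. Each $\varphi_i^{(j)}$ is minimized at zero, so $\|\nabla f_i(0)\|=2\sqrt{p/r}$, and Assumption 3 holds with $\zeta=1$.

*Decoding.* In each group, guess the block with the largest $t$-coordinate in $\hat x$. A wrong guess contributes at least $1/2$ to $\|\hat x-x^\star\|^2$. An output with error at most $R/10$ therefore makes at most $0.06p$ wrong guesses. The guess in a random group is correct with probability at least $0.94\cdot\frac23(1-1/d)\ge0.6$.

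The server has no input, so the two clients can simulate it with a transcript of at most twice the cost. Lemma 1 now gives

$$\text{cost}=\Omega(pr/\rho^2)=\Omega(prm^2/\ell^6).\tag{14}$$

*Choosing the Parameters.* Let $m_0=300k$. If $\kappa<8C_1m_0^2$, then $Q\le s\kappa=O(s\ell^6)$. If $s<192\ell^2m_0$, then $Q=O(\ell^5\min\{\kappa,d\})$. Theorem 2 covers both cases. Otherwise, take

$$r=\Big\lfloor\min\Big\{\frac{2d}s,\frac\kappa{4C_1m_0^2}\Big\}\Big\rfloor\ge2 .$$

Let $m$ be the largest power of two not exceeding $\min\{s/(96\ell^2),\sqrt{\kappa/(C_1r)}\}$, and let $p=\lfloor s/(96\ell^2m)\rfloor$. Then $m_0\le m\le d$ and $p\ge1$, and (12) and (13) hold.

Moreover, $pm=\Omega(s/\ell^2)$ and $r=\Omega(\min\{d/s,\kappa\}/\ell^6)$. Hence

$$rm=\Omega\big(\min\{rs/\ell^2,\sqrt{r\kappa}\}\big)=\Omega\big(\min\{\kappa,\sqrt{d\kappa/s},d\}/\ell^8\big).$$

Substituting in (14) gives cost $\Omega(Q/\ell^{16})$. ∎

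## V. Matching Protocols

In this section we rescale so that $L=R=1$. Let $\mathbb B$ be the unit ball, and let $\Delta(x)=F(x)-F(x^\star)$.

### A. Sketching With Occasional Full Synchronization

**Theorem 4.** *For any number of clients, accuracy $\varepsilon$ is attained at cost $\tilde O(s\kappa)$. If $\kappa\ge d/s$, it is also attained at cost $\tilde O(\sqrt{sd\kappa})$ within $\tilde O(\sqrt\kappa)$ rounds.*

The total volumes are essentially those of [11]. We combine their $\ell_1$ geometry with the snapshot momentum of Katyusha [3], which keeps the number of rounds small.

*Proof.* The protocol runs in stages. A stage starts from a point $\bar x\in\mathbb B$, initially $0$. Let $a$ keep the $s$ entries of $\bar x$ of largest magnitude and be zero elsewhere. Let $D$ be the Bregman divergence of

$$\psi(x)=\tfrac12\|x-a\|^2+\tfrac{2\ell}s\|x-a\|_{1+1/\ell}^2 .$$

Recall that $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\|\cdot\|_p$ for $1<p\le2$, and that $\|\cdot\|_1\le2\|\cdot\|_{1+1/\ell}$. Also, $a-x^\star$ is $2s$-sparse, and $\|a-x^\star\|^2\le4\|\bar x-x^\star\|^2\le8\kappa\Delta(\bar x)$. Therefore

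$$D(u,v)\ge\tfrac12\|u-v\|^2+\tfrac1{2s}\|u-v\|_1^2,\qquad D(x^\star,a)\le40\ell\kappa\Delta(\bar x).\tag{15}$$

*One Round.* Every party holds points $x,z\in\mathbb B$ and a snapshot $\tilde x\in\mathbb B$ whose gradient has been fully synchronized. For weights $\alpha>0$ and $\beta\ge0$ with $\alpha+\beta\le1$, and fresh shared random sign vectors $u_1,\dots,u_b$, the parties compute

$$\begin{aligned}
y&=\alpha z+\beta\tilde x+(1-\alpha-\beta)x,\\
g&=\nabla F(\tilde x)+\frac1b\sum_{j=1}^bu_j\langle u_j,v\rangle,\quad\text{where }v=\nabla F(y)-\nabla F(\tilde x),\\
z^+&=\arg\min_{u\in\mathbb B}\{\langle g,u\rangle+\alpha D(u,z)\},\qquad x^+=y+\alpha(z^+-z).
\end{aligned}$$

For this, client $i$ sends the $b$ numbers $\langle u_j,\nabla f_i(y)\rangle$, and the server returns their averages. All points stay in $\mathbb B$. Hence $O(\log(d\zeta/\eta))$ bits per number keep the rounding error in $g$ below $\eta$ in norm.

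Apart from rounding, $g=\nabla F(y)+\chi$ with $\mathbb E\chi=0$. Each coordinate of $\chi$ is a Rademacher sum of variance at most $\|v\|^2/b$. The sub-Gaussian maximal inequality gives $\mathbb E\|\chi\|_\infty^2\le5\ell\|v\|^2/b$.

Write $\mathcal D=D(x^\star,z)-D(x^\star,z^+)$. Smoothness, optimality of $z^+$, and Young's inequality give, respectively,

$$\begin{aligned}
F(x^+)&\le F(y)+\alpha\langle\nabla F(y),z^+-z\rangle+\tfrac{\alpha^2}2\|z^+-z\|^2,\\
\langle g,z^+-x^\star\rangle&\le\alpha\mathcal D-\alpha D(z^+,z),\\
\alpha\langle\chi,z-z^+\rangle&\le\tfrac s2\|\chi\|_\infty^2+\tfrac{\alpha^2}{2s}\|z^+-z\|_1^2 .
\end{aligned}$$

Combining these with (15), and conditioning on the past, we obtain

$$\mathbb EF(x^+)\le F(y)+\alpha\langle\nabla F(y),x^\star-z\rangle+\alpha^2\,\mathbb E\mathcal D+\frac{5s\ell}{2b}\|v\|^2+2\alpha\eta .\tag{16}$$

*Without Snapshots.* Take $\alpha=1$, $\beta=0$ and $b=10s\ell$, and start from $x_0=z_0=a$. Replace $\nabla F(\tilde x)$ by $0$, so that $\|v\|^2\le2\Delta(y)$. Then (16) gives

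$$\mathbb E\Delta(x^+)\le\tfrac12\Delta(x)+\mathbb E\mathcal D+2\eta .$$

Sum over $N$ rounds, and use (15) and $\Delta(a)\le4\kappa\Delta(\bar x)$. The average of $x_1,\dots,x_N$ has expected gap at most $84\ell\kappa\Delta(\bar x)/N+4\eta$. We take $N=\lceil168\ell\kappa\rceil$, so the stage transmits $O(s\kappa\ell^2)$ numbers per client.

*With Snapshots.* Suppose that $\kappa\ge d/s$. Take

$$P=\lceil2\sqrt{d/s}\rceil,\qquad\alpha=\frac1{2\sqrt\kappa},\qquad\beta=\frac1P,\qquad b=10s\ell P .$$

Start from $x_0=\tilde x=\bar x$ and $z_0=a$. After every $P$ rounds, replace $\tilde x$ by the average of the points $x$ at which those rounds began.

Smoothness and convexity give $\|v\|^2\le2[F(\tilde x)-F(y)-\langle\nabla F(y),\tilde x-y\rangle]$. So the variance term in (16) is at most $\beta$ times this bracket. Since

$$\alpha(x^\star-z)-\beta(\tilde x-y)=\alpha(x^\star-y)+(1-\alpha-\beta)(x-y),$$

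convexity turns (16) into

$$\mathbb E\Delta(x^+)\le\beta\Delta(\tilde x)+(1-\alpha-\beta)\Delta(x)+\alpha^2\,\mathbb E\mathcal D+2\alpha\eta .$$

Sum over $N$ rounds, with $N$ a multiple of $P$. The snapshot terms total at most $\Delta(\bar x)+\beta\sum_{t<N}\Delta(x_t)$. With (15), we get

$$\alpha\sum_{t<N}\mathbb E\Delta(x_t)\le12\ell\Delta(\bar x)+2\alpha\eta N .$$

The average of $x_0,\dots,x_{N-1}$ thus has expected gap at most $24\ell\sqrt\kappa\,\Delta(\bar x)/N+2\eta$. Let $N$ be the least multiple of $P$ that is at least $48\ell\sqrt\kappa$. Then $N=O(\ell\sqrt\kappa)$, and the stage transmits $O(Nb+Nd/P)=O(\ell^2\sqrt{sd\kappa})$ numbers per client.

*Combining the Stages.* In both variants a stage returns a point with expected gap at most $\Delta(\bar x)/2+4\eta$. Take $\eta=\varepsilon^2/(100\kappa)$. After $O(\log(2\kappa/\varepsilon))$ stages, the expected gap is at most $\varepsilon^2/(6\kappa)$. Strong convexity and Markov's inequality finish the proof. ∎

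### B. Very Large Condition Numbers

The remaining regime is handled by eliminating candidates, following an idea of Aho, Ullman and Yannakakis [2]. This protocol is not computationally efficient.

**Theorem 5.** *For any fixed number of clients, accuracy $\varepsilon$ is attained at cost $\tilde O(sd)$.*

*Proof.* Let $\gamma=\varepsilon^2/(64\kappa)$, $\eta=\gamma^2\kappa$, and $\tilde f_i(x)=f_i(x)-f_i(0)+\frac\gamma2\|x\|^2$. Let the average $\tilde F$ of these functions have minimizer $x^\circ\in\mathbb B$ and minimum $F^\circ$. Since $\|\nabla\tilde F(x^\star)\|\le\gamma$, we have $\|x^\circ-x^\star\|\le\gamma\kappa$ and $\tilde F(x^\star)\le F^\circ+\eta/2$.

A *candidate* is a tuple $(x,a_1,\dots,a_n)$. Here $x$ lies in a fixed $(\eta/4)$-net of the $s$-sparse points of $\mathbb B$, and each $a_i$ is a multiple of $\eta$ with $|a_i|\le\zeta+2$. There are $2^{\tilde O(s)}$ candidates. The *level* of a candidate is $\frac1n\sum_ia_i$. A candidate is *true* if $\tilde f_i(x)\le a_i$ for all $i$. Some true candidate has level at most $F^\circ+2\eta$.

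A *certificate* of client $i$ is a function $h(x)=c_0+\langle c,x\rangle+\frac\gamma2\|x\|^2$ with $h\le\tilde f_i$ on $\mathbb B$, whose coefficients are encoded in $\tilde O(d)$ bits. It *refutes* a candidate if $h(x)>a_i$. No true candidate can be refuted. By rounding and slightly lowering the tangent of $f_i-f_i(0)$ at $x^\circ$, we see that there exist certificates $h_i$ with

$$\frac1n\sum_ih_i(x)\ge F^\circ+\frac\gamma2\|x-x^\circ\|^2-\eta\qquad\text{on }\mathbb B.\tag{17}$$

A *run* at threshold $\theta$ starts with the list of all candidates of level at most $\theta$. While the list is nonempty and some client has a certificate refuting at least a $1/(3n)$ fraction of it, one such certificate is announced, and the refuted candidates are deleted. A run has $\tilde O(s)$ steps, so it costs $\tilde O(sd)$.

If the final list is empty, then $\theta<F^\circ+2\eta$. Otherwise, more than two thirds of the list is refuted by none of the $h_i$. By (17), these candidates satisfy $\frac\gamma2\|x-x^\circ\|^2\le\theta-F^\circ+\eta$.

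Thresholds below $-\zeta-2$ give an empty list, and thresholds above $\zeta+2$ do not. Bisection therefore finds a $\theta$ whose run ends nonempty while the run at $\theta-\eta$ ends empty. Then $\theta<F^\circ+3\eta$, so most surviving points lie within $\sqrt{8\eta/\gamma}=\varepsilon/\sqrt8$ of $x^\circ$.

The server outputs any point lying within $\varepsilon/\sqrt8$ of more than half of the survivors. Its distance from $x^\star$ is at most $\varepsilon/\sqrt2+\gamma\kappa\le\varepsilon$. ∎

**Corollary 1.** *Fix $n\ge2$ and $\zeta\ge1$. Under Assumptions 1–3, the optimal cost of accuracy $1/10$ equals $Q(s,d,\kappa)$ up to powers of $\log(d\kappa)$.*

*Proof.* The upper bound follows from Theorems 4 and 5. For $\kappa\ge n/2$, apply Theorem 3 with condition number $2\kappa/n$, and give the other clients the zero loss. For smaller $\kappa$, the counting argument of Theorem 2 with identical clients gives $\Omega(s)$. ∎

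The three rows of Table I are $Q(d,d,\kappa)$, $Q(s,d,\kappa)$ and $Q(s,s,\kappa)$.

## VI. Additional Related Work

*Sparsity and Communication.* Sketched SGD [16] locates large gradient entries from short messages. Grishchenko et al. [13] use support identification to sparsify the messages of a proximal method. Braverman et al. [6] show that sparsity need not reduce communication in distributed statistical estimation. Their bounds concern sampling noise, whereas ours describe the role of the condition number.

*Linear Algebra.* Random matrix theory underlies the gradient query lower bounds of [7]. Bit complexity bounds for regression and linear programming appear in [12], [23], and set disjointness is reduced to regression in [18]. Zhang, Wainwright and Jordan [24] study the communication needed to approximate the number of eigenvalues above a threshold. Section IV-B instead uses such a count as a tool, and computes it with one regression of nearly linear size. The coupling term in (2) was suggested by the span program for the OR function in quantum query complexity [21].

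## VII. Discussions

*Temporary Stabilization.* Chen et al. [8] argue from experiments that local observations cannot reliably separate temporary from permanent stability. Theorem 3 gives a worst-case counterpart that covers every test. In its instances, all blocks have the same gradient at the current model, and the two clients even share a minimizer. The proof uses only the names of the immature blocks, so merely naming most of them already costs $\Omega(Q/\ell^{16})$ bits.

*Scope.* Our bounds are worst-case, and their logarithmic factors are not optimized. They separate the rows of Table I when $d/s$ exceeds a power of the logarithm, and they do not conflict with the constant-factor savings measured in [8]. The upper bounds assume exact access to the local losses and exactly mature parameters. The lower bound also applies to any larger class of instances, such as one with approximately mature parameters. We have not determined the optimal dependence on a growing number of clients.

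## VIII. Conclusion

We have determined, up to polylogarithmic factors, the communication needed to finish smooth, strongly convex federated training with a fixed number of clients when only $s$ unknown parameters are immature. The answer is $\min\{s\kappa,\sqrt{sd\kappa},sd\}$ bits. For $d/s\le\kappa\le s^2$, the worst-case volume scales with the square root of the immature fraction, and no protocol can improve on this by more than logarithmic factors.
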